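\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Imax}{I_{\max}}

\title{Codebooks of asymptotically maximum size based on\\ Kerdock forms and maximal arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the Welch bound, a codebook of length $K$ with maximum cross-correlation amplitude $\mu<1/\sqrt K$ has at most $K(1-\mu^2)/(1-K\mu^2)$ codewords. Reaching this number asymptotically is a stronger requirement than the usual near optimality, and the codebooks from generalized Jacobi sums do not meet it. To our knowledge, it has been met only by families with $N=O(K^{3/2})$ codewords and by complex families with $N\sim K^2$. In this paper we meet it at every exponent. For each $1<\alpha<2$ we construct real codebooks of alphabet size three whose size $N$ has order $K^\alpha$ and is asymptotically the largest possible, even among complex codebooks. For these parameters the optimal squared correlation is $1/K-(1+o(1))/N$. When $\mu$ is a power of $1/2$, we determine the maximum size within an absolute constant factor for every $K<\mu^{-2}$. A second construction gives the same second-order formula for all large $N$ and $K$ with $N/K\to\infty$, provided that $N\le K^{1.32}$ in the complex case and $N\le K^{1.16}$ in the real case.
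\end{abstract}

\section{Introduction}

A set $\C$ of $N$ unit vectors in $\mathbb{C}^K$ is called an $(N,K)$ codebook, and it is called real if it lies in $\mathbb{R}^K$. Its quality is measured by
\[
\Imax=\Imax(\C)=\max\{|\mathbf{c}\,\mathbf{c}'^{H}|:\mathbf{c},\mathbf{c}'\in\C,\ \mathbf{c}\ne\mathbf{c}'\}.
\]
In a CDMA system, $N$ counts the users and $\Imax$ bounds the interference between two of them. The basic constraint on these quantities is the following.

\begin{lem}[Welch bound \cite{W}]\label{lem-welch}
Every $(N,K)$ codebook with $N>K$ satisfies
\[
\Imax\ge I_W:=\sqrt{\frac{N-K}{(N-1)K}}.
\]
Equivalently, $N(1-K\Imax^2)\le K(1-\Imax^2)$. In particular, if $\Imax\le\mu<1/\sqrt K$, then
\begin{equation}\label{eq-NW}
N\le N_W(K,\mu):=\frac{K(1-\mu^2)}{1-K\mu^2}.
\end{equation}
\end{lem}

For equiangular lines, (\ref{eq-NW}) is known as the relative bound \cite{LS}. Codebooks with $\Imax=I_W$ are called MWBE codebooks or equiangular tight frames. The infinite families known to us fall into two groups.
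\begin{enumerate}
\item[(1)] Planar Singer difference sets give complex codebooks with $N=K^2-K+1$ \cite{XZG}.
\item[(2)] The families from other difference sets, conference matrices, Steiner systems, group divisible designs and tensor products have $N=O(K^{3/2})$; see \cite{FJ,FMa,FM,FMT,ZC}.
\end{enumerate}

A family with $\Imax/I_W\to1$ is called \emph{nearly optimal}. Such families are plentiful.
\begin{enumerate}
\item[$\diamondsuit$] Heng \cite[Section 4]{H} obtained two classes from generalized Jacobi sums over $\F_{q^{m_1}},\dots,\F_{q^{m_k}}$. For fixed $\sigma=m_1+\dots+m_k$ and $q\to\infty$, they have $N\sim q^{\sigma}$ and $K\sim q^{\sigma-1}$.
\item[$\diamondsuit$] Later constructions use other character sums \cite{HWL,LWCC}, Galois rings \cite{XMWF} and perfect nonlinear functions on Abelian groups \cite{HXHJ}.
\item[$\diamondsuit$] Let $p$ be the largest prime not exceeding $K$. Any $N$ vectors from the $p+1$ mutually unbiased bases of $\mathbb{C}^p$ \cite{WF} form a nearly optimal $(N,K)$ codebook as soon as $N/K\to\infty$.
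\end{enumerate}
The last example shows a weakness of the ratio $\Imax/I_W$: one can discard almost all codewords and remain nearly optimal. We therefore compare the size of a codebook with the bound (\ref{eq-NW}).

\begin{defn}\label{def-eff}
The \emph{efficiency} of an $(N,K)$ codebook with $\Imax<1$ is
\[
\eta=\frac{N(1-K\Imax^2)}{K(1-\Imax^2)}.
\]
Thus $\eta\le1$, and $\eta=N/N_W(K,\Imax)$ if $\Imax<1/\sqrt K$. A family of codebooks with $K\to\infty$ is \emph{size-optimal} if $\eta\to1$.
\end{defn}

Rearranging the definition gives
\begin{equation}\label{eq-second}
\Imax^2=\frac1K-\frac{\eta(1-\Imax^2)}{N},
\qquad
\frac{\Imax^2}{I_W^2}=1+(1-\eta)(1-\Imax^2)\frac{K}{N-K}.
\end{equation}
Hence a size-optimal family with $N/K\to\infty$ has $\Imax/I_W=1+o(K/N)$. It also shows that the least possible value of $\Imax^2$ for its parameters is $1/K-(1+o(1))/N$.

A codebook that properly contains an orthonormal basis has $\Imax\ge1/\sqrt K$, and so $\eta\le0$. This applies to both classes in \cite{H}. The large real equiangular sets of de Caen \cite{dC} also have $\eta\le0$ for large $K$. Keeping $N$ codewords of a planar Singer codebook gives only $\eta=N/(K^2-K+1)$. We know of no earlier size-optimal family with $N/K^{3/2}\to\infty$ and $N/K^2\to0$, and of no real one with $N/K^{3/2}\to\infty$.

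This paper constructs such families. They are real, their alphabet has three elements, and $N$ can have order $K^\alpha$ for any $1<\alpha<2$ (Theorem \ref{th-asym} and Corollary \ref{cor-exp}). The method is to find a large part of a system of real mutually unbiased bases that lies in a proper coordinate subspace. Both ingredients are classical: the quadratic forms behind Kerdock codes \cite{CCKS,Ka,Ke} and the maximal arcs of Denniston \cite{D}. The closest earlier construction is the Steiner MWBE codebook of a Denniston design \cite{FMT}, whose codewords are supported on lines of a plane. Our new step is to lift these lines to hyperplanes and to use Kerdock forms to control the correlation on their large intersections.

We also give size-optimal codebooks for arbitrary prescribed $N$ and $K$ in a smaller range (Theorem \ref{th-all}). This range includes the parameters of \cite{H} for all $\sigma\ge5$.

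\section{Mathematical Foundations}

This section fixes the notation and collects the known facts that we use.

\subsection{Quadratic functions over $\F_2$}

Let $X$ be a finite vector space over $\F_2$. A function $\phi:X\to\F_2$ is \emph{quadratic} if its \emph{polar form}
\[
B_\phi(x,x')=\phi(x+x')+\phi(x)+\phi(x')+\phi(0)
\]
is bilinear. Every alternating bilinear form $B$ is a polar form. Indeed, for a basis $(\epsilon_i)$ one can take $\phi(\sum x_i\epsilon_i)=\sum_{i<j}B(\epsilon_i,\epsilon_j)x_ix_j$. The next lemma is standard.

\begin{lem}\label{lem-quad}
Let $\phi$ be quadratic, and let $W$ be a subspace on which $B_\phi$ is nondegenerate. Then for every $x_0\in X$,
\[
\Big|\sum_{x\in x_0+W}(-1)^{\phi(x)}\Big|=\sqrt{|W|}.
\]
\end{lem}

\begin{proof}
The square of the sum equals
\[
\sum_{w\in W}(-1)^{\phi(w)+\phi(0)}\sum_{x\in x_0+W}(-1)^{B_\phi(x,w)}.
\]
The inner sum vanishes unless $w=0$.
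\end{proof}

\subsection{Trace forms}

From now on $q=2^e$ and $n$ is an odd positive integer. We write
\[
T:\F_{q^n}\to\F_q,\qquad \tr:\F_q\to\F_2,\qquad \Tr=\tr\circ\, T
\]
for the trace maps, and put $V=\ker T$.

Since $n$ is odd, $T(1)=1$ and $\F_{q^n}=\F_q\oplus V$. The two summands are orthogonal under the nondegenerate form $\Tr(xx')$, so this form is nondegenerate on $V$. It is alternating on $V$, because $\Tr(x^2)=\Tr(x)=0$ there. Let $g$ be a power of $4$ with $1\le g\le q^{n-1}$. Taking the span of some hyperbolic pairs in a symplectic basis of $V$, we fix an $\F_2$-subspace
\[
\Gamma\subseteq V,\qquad |\Gamma|=g,
\]
on which $\Tr(xx')$ is nondegenerate.

The bilinear form
\begin{equation}\label{eq-B}
B(x,x')=\Tr(xx')+\tr\big(T(x)T(x')\big)
\end{equation}
is alternating on $\F_{q^n}$, since $B(x,x)=\Tr(x)+\tr(T(x))=0$. We fix a quadratic function $\beta:\F_{q^n}\to\F_2$ with polar form $B$.

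\subsection{Primes and known codebooks}

\begin{lem}\label{lem-known}
The following statements hold.
\begin{enumerate}
\item[(1)] \cite{N} For every integer $E\ge7$, we have $\operatorname{lcm}(1,\dots,E)\ge2^E$.
\item[(2)] \cite{BHP} For all large $x$, the interval $[x-x^{21/40},x]$ contains a prime.
\item[(3)] \cite{XZG} For every prime $\ell$, there are $\ell^2+\ell+1$ unit vectors in $\mathbb{C}^{\ell+1}$ whose pairwise inner products have absolute value $\sqrt\ell/(\ell+1)$.
\item[(4)] \cite{WF} For every prime $p$, there are $p+1$ orthonormal bases of $\mathbb{C}^p$ such that inner products of vectors from different bases have absolute value $1/\sqrt p$.
\item[(5)] \cite{P} For every odd prime $p$, there is a real Hadamard matrix of order $2(p+1)$.
\end{enumerate}
\end{lem}

\section{Character sums related to Kerdock forms and maximal arcs}

We evaluate two character sums. The first determines the correlation of our codewords, and the second determines their length.

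For $a,b\in\F_{q^n}$, $c\in\F_q$ and $w\in\Gamma$, define an affine hyperplane and a quadratic function by
\begin{align*}
H_{a,c}&=\{(y,t)\in\F_{q^n}\times\F_q:\ t=T(ay)+c\},\\
\phi_{a,b,w}(y,z)&=\beta(ay)+\Tr(ayz+by+wz),\qquad (y,z)\in\F_{q^n}\times\Gamma.
\end{align*}
For $g=1$, the next theorem is a version of the classical construction of Kerdock sets and orthogonal spreads over $\F_q$; see \cite{CCKS,Ka}. The extra variable $z$ will let us reach every power of $1/2$ as a correlation.

\begin{thm}\label{th-sum}
If $a\ne a'$, then for all $b,b',c,c',w,w'$ we have
\[
\Big|\sum_{(y,t)\in H_{a,c}\cap H_{a',c'}}\ \sum_{z\in\Gamma}
(-1)^{\phi_{a,b,w}(y,z)+\phi_{a',b',w'}(y,z)}\Big|=\sqrt{q^{n-1}g}.
\]
\end{thm}

\begin{proof}
Put $u=a+a'\ne0$. The points of $H_{a,c}\cap H_{a',c'}$ correspond bijectively to the elements $y$ with $T(uy)=c+c'$. So $(y,z)$ runs over a coset of $W=u^{-1}V\times\Gamma$, and $|W|=q^{n-1}g$.

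The polar form of the exponent, evaluated at $(y_1,z_1),(y_2,z_2)\in W$, is
\[
B(ay_1,ay_2)+B(a'y_1,a'y_2)+\Tr(uy_1z_2+uy_2z_1).
\]
For $j=1,2$ we have $T(uy_j)=0$, that is, $T(ay_j)=T(a'y_j)$. Hence the two contributions of the last term of (\ref{eq-B}) cancel. Put $x_j=uy_j\in V$. Since $a^2+a'^2=u^2$, the polar form equals
\[
\Tr(x_1x_2+x_1z_2+x_2z_1).
\]
Suppose that this vanishes for all $(x_2,z_2)\in V\times\Gamma$. Taking $z_2=0$ shows that $x_1+z_1\in V$ is orthogonal to $V$, so $x_1=z_1\in\Gamma$. Taking $x_2=0$ then shows that $x_1$ is orthogonal to $\Gamma$, so $x_1=z_1=0$. The polar form is therefore nondegenerate on $W$, and Lemma \ref{lem-quad} applies.
\end{proof}

Next we look for many hyperplanes $H_{a,c}$ that all avoid one large set. Let $\kappa$ be a power of $2$ with $2\le\kappa\le q/2$, and let $A$ be an additive subgroup of $\F_q$ of index $\kappa$. Then
\[
A^\perp=\{v\in\F_q:\tr(vx)=0\text{ for all }x\in A\}
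\]
has $\kappa$ elements. Fix $\delta\in\F_q$ with $\tr(\delta)=1$, and define
\begin{align*}
D&=\{(i,c)\in\F_q^2:\ \delta i^2+ic+c^2\in A\},\\
Z_0&=\{(\tau,t)\in\F_q^2:\ vt^2=\tau^2+\tau+\delta\text{ for some }v\in A^\perp\setminus\{0\}\}.
\end{align*}
The set $D$ is a Denniston arc. The following lemma is Denniston's theorem \cite{D} in dual affine form. We include a proof because we need the explicit set $Z_0$.

\begin{lem}\label{lem-arc}
Let $\nu(\tau,t)$ be the number of pairs $(i,c)\in D$ with $t=i\tau+c$. Then $\nu=0$ on $Z_0$ and $\nu=q/\kappa$ outside $Z_0$. Moreover,
\[
|Z_0|=q(\kappa-1),\qquad |D|=\frac{q(q+1-\kappa)}{\kappa}.
\]
\end{lem}

\begin{proof}
Let $\chi(x)=(-1)^{\tr(x)}$ and $\theta=\tau^2+\tau+\delta$. Then $\chi(\theta)=-1$, and in particular $\theta\ne0$. Substituting $c=t+i\tau$ turns $\delta i^2+ic+c^2$ into $\theta i^2+ti+t^2$. Since $\chi(vti)=\chi(v^2t^2i^2)$, we get
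\[
\nu(\tau,t)=\frac1\kappa\sum_{v\in A^\perp}\chi(vt^2)\sum_{i\in\F_q}\chi\big(v(\theta+vt^2)i^2\big).
\]
Squaring permutes $\F_q$, so the inner sum is $q$ if $v=0$ or $vt^2=\theta$, and is $0$ otherwise. The term $v=0$ contributes $q/\kappa$ to $\nu$. At most one $v$ satisfies $vt^2=\theta$, and $A^\perp$ contains such a $v$ exactly when $(\tau,t)\in Z_0$. In that case it contributes $\chi(\theta)q/\kappa=-q/\kappa$. This gives the values of $\nu$.

For fixed $\tau$, the nonzero elements $v\in A^\perp$ give $\kappa-1$ distinct values $t=\sqrt{\theta/v}$. Hence $|Z_0|=q(\kappa-1)$. Summing $\nu$ over $\F_q^2$ gives $q|D|=(q^2-|Z_0|)q/\kappa$.
\end{proof}

We now lift this configuration. Let $1\le d\le n$, and let $U$ be a $d$-dimensional $\F_q$-subspace of $\F_{q^n}$ containing $1$. Put $U^\perp=\{y\in\F_{q^n}:T(ay)=0\text{ for all }a\in U\}$, and define
\begin{align*}
\Lambda&=\{(a,c)\in U\times\F_q:\ (T(a),c)\in D\},\\
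Z&=\{(\tau+y_0,t):\ (\tau,t)\in Z_0,\ y_0\in U^\perp\}\subseteq\F_{q^n}\times\F_q.
\end{align*}

\begin{lem}\label{lem-lift}
We have $H_{a,c}\cap Z=\emptyset$ for all $(a,c)\in\Lambda$, and
\[
|\Lambda|=\frac{q^d(q+1-\kappa)}{\kappa},\qquad |Z|=(\kappa-1)q^{n+1-d}.
\]
\end{lem}

\begin{proof}
Let $(a,c)\in\Lambda$, $(\tau,t)\in Z_0$ and $y_0\in U^\perp$. By Lemma \ref{lem-arc},
\[
T\big(a(\tau+y_0)\big)+c=T(a)\tau+c\ne t.
\]
This proves the first claim. The map $T:U\to\F_q$ is onto because $1\in U$, so $|\Lambda|=q^{d-1}|D|$. Also $U^\perp\subseteq V$ meets $\F_q$ only in $0$, so $|Z|=|U^\perp||Z_0|=q^{n-d}|Z_0|$.
\end{proof}

\section{Size-optimal codebooks}

We keep the notation of Sections 2 and 3. A codebook may be padded with zero coordinates without changing $\Imax$.

\subsection{When $\Imax$ is a power of $1/2$}

Take as the set of coordinates
\[
S=\big((\F_{q^n}\times\F_q)\setminus Z\big)\times\Gamma.
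\]
For $(a,c)\in\Lambda$, $b\in\F_{q^n}$ and $w\in\Gamma$, let $\mathbf{c}(a,c,b,w)\in\mathbb{R}^S$ be the vector whose entry at $(y,t,z)$ is
\[
\begin{cases}
(-1)^{\phi_{a,b,w}(y,z)}/\sqrt{q^ng},&\text{if }(y,t)\in H_{a,c},\\
0,&\text{otherwise.}
\end{cases}
\]
Our codebook is
\begin{equation}\label{eq-codebook}
\C=\{\mathbf{c}(a,c,b,w):\ (a,c)\in\Lambda,\ b\in\F_{q^n},\ w\in\Gamma\}.
\end{equation}

\begin{thm}\label{th-main}
Let $q$ and $\kappa$ be powers of $2$ with $2\le\kappa\le q/2$. Let $n$ be odd, let $1\le d\le n$, and let $g$ be a power of $4$ with $1\le g\le q^{n-1}$. Put $M=q^{n+1}g$. Then (\ref{eq-codebook}) is a real $(N,K)$ codebook of alphabet size three with
\[
N=\frac{Mq^{d-1}(q+1-\kappa)}{\kappa},\qquad
K=M-\frac{M(\kappa-1)}{q^d},\qquad
\Imax=\frac1{\sqrt M}.
\]
Its efficiency satisfies
\[
\eta>1-\frac1\kappa-\frac\kappa q.
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem-lift}, $K=|S|=M-g|Z|$ has the stated value. The same lemma shows that $S$ contains all of $H_{a,c}\times\Gamma$ when $(a,c)\in\Lambda$. So each codeword has $q^ng$ nonzero entries and norm $1$. Consider $\mathbf{c}(a,c,b,w)$ and $\mathbf{c}(a',c',b',w')$ with different indices.
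\begin{enumerate}
\item[(1)] If $a=a'$ and $c\ne c'$, the supports are disjoint.
\item[(2)] If $(a,c)=(a',c')$, then $(b,w)\ne(b',w')$, and the inner product is
\[
\frac1{q^ng}\sum_{y\in\F_{q^n}}(-1)^{\Tr((b+b')y)}\sum_{z\in\Gamma}(-1)^{\Tr((w+w')z)}.
\]
It vanishes because the trace form is nondegenerate on $\F_{q^n}$ and on $\Gamma$.
\item[(3)] If $a\ne a'$, then by Theorem \ref{th-sum} the inner product has absolute value
\[
\frac{\sqrt{q^{n-1}g}}{q^ng}=\frac1{\sqrt M}.
\]
\end{enumerate}
The codewords are thus distinct, and $N=|\Lambda|q^ng$. Case (3) occurs, because by Lemma \ref{lem-arc} the pairs in $D$ have at least $q/\kappa\ge2$ different first coordinates. Hence $\Imax=1/\sqrt M$. Finally,
\[
\eta=\frac{N(M-K)}{K(M-1)}>\frac{N(M-K)}{M^2}
=\Big(1-\frac1\kappa\Big)\Big(1-\frac{\kappa-1}{q}\Big)>1-\frac1\kappa-\frac\kappa q.\qedhere
\]
\end{proof}

The bound on $\eta$ does not involve $n$, $d$ or $g$. So the codebooks are size-optimal whenever $\kappa\to\infty$ and $q/\kappa\to\infty$, and the other three parameters can be used to prescribe the correlation and the size.

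\begin{lem}\label{lem-param}
Let $m,s,e,f$ be positive integers such that $4e\le s<2m$, $f<e$, and $e$ divides $2m-s+f$. Then Theorem \ref{th-main} gives a codebook with $\Imax=2^{-m}$ and
\[
K=4^m-(1-2^{-f})2^s,\qquad
N=\Big(1-\frac{2^f-1}{2^e}\Big)2^{4m-s},\qquad
\eta>1-2^{-f}-2^{f-e}.
\]
\end{lem}

\begin{proof}
Take $q=2^e$, $\kappa=2^f$ and $d=(2m-s+f)/e$. Let $n$ be the largest odd integer with $e(n+1)\le2m$, and put $g=2^{2m-e(n+1)}$. Then $g$ is a power of $4$ and $M=4^m$. We have $n\ge3$ because $4e<2m$, and $e(n+3)>2m$ by maximality. Therefore $g<q^2\le q^{n-1}$ and
\[
ed<2m-s+e\le2m-3e<en.
\]
So Theorem \ref{th-main} applies, and substitution gives the stated values.
\end{proof}

\begin{thm}\label{th-asym}
Let $m\to\infty$, and let $s=s(m)$ be any integers with $s/\log m\to\infty$ and $2m-s\to\infty$. Then there is a size-optimal family of real codebooks of alphabet size three with
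\[
\Imax=2^{-m},\qquad K=4^m-(1-o(1))2^s,\qquad N=(1-o(1))2^{4m-s}.
\]
\end{thm}

\begin{proof}
Put $L=2m-s$ and $E=\lfloor s/4\rfloor$, and fix a positive integer $h$. Let $m$ be so large that $L\ge h$ and $E\ge7$. Suppose that each positive integer $e\le E$ divides one of the numbers $L+j$ with $|j|<h$. Then Lemma \ref{lem-known}(1) gives
\[
2^E\le\operatorname{lcm}(1,\dots,E)\le\prod_{|j|<h}(L+j)\le(4m)^{2h}.
\]
This fails for large $m$, since $s/\log m\to\infty$.

Hence, for all large $m$, some $e\le E$ divides none of these numbers. Let $f$ be the least positive integer with $e\mid L+f$. Then $f\ge h$ and $e-f\ge h$. The codebook of Lemma \ref{lem-param} has $\eta>1-2^{1-h}$, and both $(4^m-K)/2^s$ and $N/2^{4m-s}$ lie in $[1-2^{-h},1]$. Since $h$ was arbitrary, we may let it tend to infinity slowly with $m$.
\end{proof}

For a fixed exponent the error term is a negative power of $K$. The size can also come as close to quadratic order as we wish.

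\begin{cor}\label{cor-exp}
Theorem \ref{th-main} gives the following real size-optimal families.
\begin{enumerate}
\item[(1)] For each $1<\alpha<2$ there is $\gamma>0$ such that, for all large $m$, some codebook has $\Imax=2^{-m}$, $K\sim4^m$, $N=\Theta(K^\alpha)$ and $\eta\ge1-K^{-\gamma}$.
\item[(2)] For each function $\omega(K)\to\infty$, there is a size-optimal family with $N\ge K^2/\omega(K)$.
\end{enumerate}
\end{cor}

\begin{proof}
(1) Fix an integer $d$ with $(d-\frac12)(2-\alpha)\ge4(\alpha-1)$. Put
\[
L=\lfloor2(\alpha-1)m\rfloor,\qquad s=2m-L,\qquad
e=\Big\lfloor\frac{L}{d-1/2}\Big\rfloor,\qquad f=ed-L.
\]
Then $4e\le2(2-\alpha)m\le s$ and $e/2-d<f\le e/2$. For large $m$, Lemma \ref{lem-param} gives $K\sim4^m$, $N\sim4^m2^L$ and $1-\eta<(2^d+1)2^{-e/2}$. The claim follows because $e$ grows linearly with $m$.

(2) Take $q=\kappa^2$, $d=n$ and $g=1$. Then
\[
N=\frac{M^2(q+1-\kappa)}{q^2\kappa}\ge\frac{K^2}{2\kappa^3},\qquad \eta>1-\frac2\kappa.
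\]
For each $\kappa=2,4,8,\dots$, choose $n$ so large that $\omega(K)\ge2\kappa^3$.
\end{proof}

Let $N_{\mathbb{R}}(K,\mu)$ be the largest number of unit vectors in $\mathbb{R}^K$ whose pairwise inner products have absolute value at most $\mu$. The next corollary covers every length for which (\ref{eq-NW}) applies with $\mu=2^{-m}$.

\begin{cor}\label{cor-allK}
Let $m\ge1$, $1\le K<4^m$ and $\Delta=4^m-K$.
\begin{enumerate}
\item[(1)] We always have $\frac1{64}N_W(K,2^{-m})\le N_{\mathbb{R}}(K,2^{-m})\le N_W(K,2^{-m})$.
\item[(2)] If $m\to\infty$, $\Delta=o(4^m)$ and $\log\Delta/\log m\to\infty$, then $\frac1{64}$ can be replaced by $\frac12-o(1)$.
\end{enumerate}
\end{cor}

\begin{proof}
Write $N_W=K(4^m-1)/\Delta$, so that $N_W<2^{4m}/\Delta$. The upper bound follows from Lemma \ref{lem-welch}.

(1) If $m\le3$ or $\Delta>4^{m-1}$, then $N_W\le63K$, and an orthonormal basis suffices. Otherwise take $q=4$ and $\kappa=2$. Let $n\ge3$ be the odd one of $m-1$ and $m-2$, and put $g=4^{m-1-n}$. Let $d$ be the largest integer in $[1,m-2]$ with $4^{m-d}\ge\Delta$. Then $4^{m-d}\le16\Delta$. Theorem \ref{th-main} gives a codebook with $\Imax=2^{-m}$, of length $4^m-4^{m-d}\le K$ and of size
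\[
\frac38\cdot\frac{2^{4m}}{4^{m-d}}\ge\frac3{128}\cdot\frac{2^{4m}}{\Delta}>\frac{N_W}{64}.
\]

(2) Fix $\varepsilon>0$ and choose $s$ with $(1+\varepsilon)\Delta\le2^s<2(1+\varepsilon)\Delta$. For large $m$, the codebook of Theorem \ref{th-asym} has length at most $K$ and size at least $(1-o(1))N_W/(2+2\varepsilon)$. Now let $\varepsilon\to0$.
\end{proof}

\begin{rem}
Take $n=d=3$, $g=1$ and $q=\kappa^2$ in Theorem \ref{th-main}. Then $N\sim K^{13/8}$, which lies between the two ranges of the known MWBE families. Table I lists some members of this family, with $\eta$ rounded to three places.

\begin{center}
Table I. Codebooks of Theorem \ref{th-main} with $n=d=3$, $g=1$ and $q=\kappa^2$\\[4pt]
\begin{tabular}{ccccc}
\hline\hline
$\kappa$ & $N$ & $K$ & $\Imax$ & $\eta=N/N_W$\\
\hline
$2$   & $3\cdot2^{11}$     & $2^{8}-4$         & $2^{-4}$  & $0.382$\\
$4$   & $13\cdot2^{22}$    & $2^{16}-48$       & $2^{-8}$  & $0.610$\\
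$8$   & $57\cdot2^{33}$    & $2^{24}-448$      & $2^{-12}$ & $0.779$\\
$16$  & $241\cdot2^{44}$   & $2^{32}-3840$     & $2^{-16}$ & $0.883$\\
$64$  & $4033\cdot2^{66}$  & $2^{48}-258048$   & $2^{-24}$ & $0.969$\\
$256$ & $65281\cdot2^{88}$ & $2^{64}-16711680$ & $2^{-32}$ & $0.992$\\
\hline\hline
\end{tabular}
\end{center}
\end{rem}

\subsection{When $N$ and $K$ are prescribed}

If $N/K$ is at most a small power of $K$, no arithmetic condition on the parameters is needed. Here we adapt known devices. The complex case uses a tensor product of the kind introduced by Fickus and Mayo \cite{FMa}. The real case places Hadamard matrices on sets that meet in at most one point, as in \cite{FMT,WB}.

\begin{thm}\label{th-all}
Let $(N,K)$ run through any sequence of pairs of positive integers with $K\to\infty$ and $R:=N/K\to\infty$.
\begin{enumerate}
\item[(1)] If $R=o(K^{19/59})$, there is a size-optimal family of complex $(N,K)$ codebooks.
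\item[(2)] If $R=o(K^{19/118})$, there is a size-optimal family of real $(N,K)$ codebooks.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\ell$ be the least prime with $\ell\ge R+1$, so that $\ell\sim R$. In each case we construct a codebook of length at most $K$, with $N'$ codewords and $\Imax\le\mu$, where
\begin{equation}\label{eq-goal}
N'\ge\ell K\big(1-o(1/\ell)\big),\qquad
\mu^{-2}=K\Big(1+\frac1\ell\Big)\big(1-o(1/\ell)\big).
\end{equation}
This suffices. Indeed, $N'\ge(\ell-o(1))K\ge N$ for large $K$, so we may keep exactly $N$ codewords. The resulting codebook has $\eta\ge R(1-K\mu^2)=(1-o(1))R/\ell$, which tends to $1$.

(1) Put $x=K/(\ell+1)$, and let $p$ be the largest prime not exceeding $x$. The hypothesis on $R$ gives $x^{-19/40}=o(1/\ell)$. By Lemma \ref{lem-known}(2), $p=x(1-o(1/\ell))$. Since $\ell^3=o(K)$, we have $p\ge\ell^2+\ell$ for large $K$.

Let $\mathbf{u}_a$, for $0\le a\le\ell^2+\ell$, be the vectors of Lemma \ref{lem-known}(3). Assign to each $a$ its own basis $\{\mathbf{e}_{a,b}:1\le b\le p\}$ from Lemma \ref{lem-known}(4). The $N'=(\ell^2+\ell+1)p$ vectors $\mathbf{u}_a\otimes\mathbf{e}_{a,b}$ have length $(\ell+1)p\le K$. Two of them with the same $a$ are orthogonal. For two with different $a$, the inner product has absolute value
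\[
\mu=\frac{\sqrt\ell}{(\ell+1)\sqrt p}.
\]
Thus (\ref{eq-goal}) holds.

(2) Put $x=\sqrt{K/(\ell(\ell+1))}$, and let $p$ be the largest prime not exceeding $x$. Again the hypothesis gives $x^{-19/40}=o(1/\ell)$. Hence $p=x(1-o(1/\ell))$, and $p\ge\ell$ for large $K$. Let $p'$ be the largest prime with $r:=2(p'+1)\le(\ell+1)p$. By Lemma \ref{lem-known}(2) and (5), we have $r=(\ell+1)x(1-o(1/\ell))$, and there is a real Hadamard matrix of order $r$.

As coordinates take the triples $(\lambda,x_1,x_2)$, where $\lambda$ is a line of the affine plane $\F_\ell^2$ and $x_1,x_2\in\F_p$. There are $\ell(\ell+1)p^2\le K$ of them. For each line $\lambda$ fix an injection $\iota_\lambda:\lambda\to\F_p$. For $P\in\F_\ell^2$ and $c\in\F_p$, put
\[
S_{P,c}=\{(\lambda,x_1,x_2):\ P\in\lambda,\ x_2=\iota_\lambda(P)x_1+c\}.
\]
Each of these sets has $(\ell+1)p\ge r$ elements. Two sets with the same $P$ are disjoint. Two sets with $P\ne P'$ share exactly one element, because $P$ and $P'$ lie on a unique line $\lambda$ and $\iota_\lambda(P)\ne\iota_\lambda(P')$.

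Choose an $r$-subset of each $S_{P,c}$, and place on it the $r$ rows of the Hadamard matrix, divided by $\sqrt r$. This gives $N'=\ell^2pr$ unit vectors with $\Imax\le\mu=1/r$, so (\ref{eq-goal}) holds.
\end{proof}

\begin{rem}
The codebooks from generalized Jacobi sums in \cite{H} have $N/K\sim K^{1/(\sigma-1)}$. Since $\eta\le0$ for them, (\ref{eq-second}) gives $\Imax/I_W\ge1+(\frac12-o(1))K/N$. For every fixed $\sigma\ge5$, Theorem \ref{th-all} gives codebooks with exactly the same $N$ and $K$ and with $\Imax/I_W=1+o(K/N)$. For $\sigma\ge8$ they can be taken real.
\end{rem}

\section{Conclusions and remarks}

We studied the Welch bound as a bound on the number of codewords, and obtained the following results.
\begin{enumerate}
\item[$\bullet$] Explicit real codebooks attain this bound asymptotically with $N=\Theta(K^\alpha)$ for every $1<\alpha<2$. To our knowledge, this is new for all $3/2<\alpha<2$, even over $\mathbb{C}$.
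\item[$\bullet$] For correlation $2^{-m}$, the bound is correct within a factor of $64$ in every length $K<4^m$.
\item[$\bullet$] The optimal value of $\Imax^2$ is $1/K-(1+o(1))/N$ for the parameters of Theorem \ref{th-asym} and Corollary \ref{cor-exp}, and for all parameters in the ranges of Theorem \ref{th-all}.
\end{enumerate}

Our codebooks contain orthogonal pairs, so they are not MWBE codebooks. Outside the ranges of Theorem \ref{th-all}, our size-optimal families have $K$ close to a power of $4$ and $N/K$ close to a power of $2$. We do not know whether the factor $\frac12$ in Corollary \ref{cor-allK}(2) can be replaced by $1$. The range $N>K^2$, where the Levenshtein bound applies, is not treated here.

\end{document}
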